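# Parallel Variable Distribution with Nearly Optimal Blocks and Directions for Convex Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the variables should be divided among the processors, and which "forget-me-not" directions should be used, in the parallel variable distribution (PVD) algorithm of Ferris and Mangasarian [10]. The objective is assumed to be convex, to have a Lipschitz gradient, and to grow at least as fast as a known positive definite quadratic form. For an inexact PVD algorithm that uses the gradient and one fixed direction in each block, the worst-case linear rate is determined, up to a constant, by a single modulus. We give a deterministic procedure that finds at most $(1+\varepsilon)p$ blocks and directions whose modulus is within a factor, depending only on $\varepsilon$, of the best one over all partitions into $p$ blocks and all directions. In exact arithmetic, and given the lowest eigenpairs of the form, its cost is polynomial in the dimension and the logarithm of the condition number. We also determine how the best modulus grows with $p$, up to a constant factor in $p$ and an unavoidable factor $\log p$. For diagonally dominant forms it is, in this sense, the $p$-th smallest eigenvalue. For quadratic objectives, a randomized algorithm that redistributes the variables among $2p$ blocks attains the corresponding accelerated rate without computing eigenvectors.

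**Keywords:** parallel optimization, variable distribution, load balancing, linear convergence, aggregation, eigenvalues

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $f$ is convex and $\nabla f$ is Lipschitz continuous with constant $L$. We assume that (1) has a solution $\bar x$ and that a symmetric positive definite matrix $A$ is known for which

$$f(x)-f(\bar x)\ge \tfrac12\langle A(x-\bar x),x-\bar x\rangle\quad\forall x\in\Re^n. \tag{2}$$

This is a weighted form of the weak sharp minimum of order 2 considered by Solodov [21]. Any positive definite lower bound on the Hessians of $f$ can serve as $A$. Its eigenvalues are denoted by $\lambda_1\le\dots\le\lambda_n$; by (2), $\lambda_n\le L$.

In the PVD approach [10], the variables are split into blocks $x_1,\dots,x_p$. Processor $l$ may change $x_l$ freely, and may move the other blocks along prescribed "forget-me-not" directions. We allow two such directions per block: the gradient direction, as in [21], and one fixed direction $v_t$. Extended by zeros, the vectors $v_1,\dots,v_p$ span a subspace $V$ of $\Re^n$.

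We call a subspace spanned by vectors with disjoint supports a *distribution*, and write $\mathcal V_p$ for the set of distributions of dimension at most $p$. A distribution specifies both the blocks and the fixed directions. Variables outside all the supports may be placed in any block.

**Algorithm 1 (inexact PVD).** *Choose $\beta\in(0,1]$ and $x^0\in\Re^n$. Given $x^i$, let $D^i_{\bar l}$ be the block diagonal matrix with the two-column blocks $(v_t,\nabla_t f(x^i))$, $t\ne l$.*

**(•)** ***Parallelization:*** *Each processor $l$ finds an approximate solution $(y^i_l,\mu^i_{\bar l})$ of*

$$\min_{x_l,\mu_{\bar l}}\ \psi^i_l(x_l,\mu_{\bar l}):=f\big(x_l,\ x^i_{\bar l}+D^i_{\bar l}\mu_{\bar l}\big) \tag{3}$$

*that satisfies*

$$f(x^i)-\psi^i_l(y^i_l,\mu^i_{\bar l})\ge\beta\delta^i,\qquad \delta^i:=\max\Big\{\frac{\|\nabla f(x^i)\|^2}{2L},\ f(x^i)-\min_{v\in V}f(x^i+v)\Big\}. \tag{4}$$

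**(•)** ***Synchronization:*** *Take any $x^{i+1}$ with $f(x^{i+1})\le\min_l\psi^i_l(y^i_l,\mu^i_{\bar l})$.*

Every subproblem searches a set containing $x^i+V+\Re\nabla f(x^i)$. Hence an exact solution satisfies (4) with $\beta=1$.

The linear rate proved in [10] for strongly convex problems gets worse as $p$ grows. Solodov [21] used the forget-me-not terms to obtain a rate that does not depend on $p$, and stressed that much depends on the choice of directions. Both papers take the blocks as given. We ask how the blocks and directions should be chosen, and how much the rate can then *improve* with $p$.

For $V\ne\Re^n$ and $p<n$, define

$$\theta(V):=\max\{\theta\mid \langle Ax,x\rangle\ge\theta\,d(x,V)^2\ \ \forall x\},\qquad \theta_p:=\max_{V\in\mathcal V_p}\theta(V). \tag{5}$$

The worst-case convergence ratio of Algorithm 1 lies between $1-\beta\theta(V)/L$ and $1-\beta\theta(V)/(17L)$ (Lemma 2). Optimizing it therefore involves a search over all partitions and all directions.

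In Section 2 we solve this problem up to constants for every positive definite $A$. Given the $p+1$ lowest eigenpairs of $A$, a deterministic local search finds a distribution $W$ with at most $15p$ blocks and $\theta(W)\ge\theta_p/65$. The number of blocks can be reduced to $(1+\varepsilon)p$ at the price of a factor depending only on $\varepsilon$.

In Section 3 we estimate $\theta_p$ from both sides. For diagonally dominant $A$ the estimate is

$$\frac{c\,\lambda_{\lceil cp\rceil}}{\log 2p}\le\theta_p\le\lambda_{p+1},$$

where $c>0$ is an absolute constant, and the logarithm cannot be removed. For such problems, then, $p$ processors can neutralize a number of small eigenvalues proportional to $p$. For general $A$, the same estimate holds with the eigenvalues of the best minorant of factor width two.

One consequence concerns graphs. Let a graph have weights $w_{ij}\ge0$ and Laplacian eigenvalues $\nu_1\le\dots\le\nu_n$. For each $p<n$ there is a single partition of its vertices into at most $p$ sets $I_l$ such that

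$$\frac{c\,\nu_{\lceil cp\rceil}}{\log 2p}\sum_l\sum_{i\in I_l}\big(x_i-m_l(x)\big)^2\le\sum_{i<j}w_{ij}(x_i-x_j)^2\quad\forall x\in\Re^n, \tag{6}$$

where $m_l(x)$ is the mean of $x$ on $I_l$.

In Section 4 we dispense with the eigenvectors when $f$ is quadratic. A randomized method that occasionally redistributes the variables needs $O(\sqrt{L/\theta_p})$ iterations times a logarithmic factor.

Several lines of work are close to ours. In multigrid terms, $V$ is an aggregation coarse space and $L/\theta(V)$ is its weak approximation constant, which is known to govern two-level methods for linear systems [9]. Napov and Notay [17] build aggregates of prescribed quality for diagonally dominant M-matrices, without comparing their number with the optimum. Spectral coarse spaces such as [1] start from a given partition. Aggregation based on test vectors [6, 14] works well in practice. We know of no earlier comparison of any of these methods with the best partition for a general matrix.

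The closest clustering result is that of Sinop [20]. He rounds a $p$-dimensional subspace to a partition with exactly $p$ parts, with a spectral norm error of the order of the square root of the optimal error. Our application needs an error proportional to the optimal one, for arbitrarily scaled columns. Kwok et al. [12] prove an inequality like (6) in which the partition depends on $x$. Oveis Gharan and Trevisan [19] partition a graph into expanders, with a loss polynomial in $p$.

Our proofs borrow the barrier idea of Batson, Spielman and Srivastava [4], local search with extra centers [11], the radii of facility location theory [3, 16], and the idea of localizing an embedding to bound higher eigenvalues [13].

Our notation is as follows. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $d(x,X)$ is the distance from $x$ to $X$. The orthogonal projector onto the complement of a subspace $W$ is $Q_W$. We write $M\preceq A$ if $A-M$ is positive semidefinite. The rows of a matrix $F$ are regarded as vectors $F_i$. Logarithms are natural.

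We shall need one standard fact ([18], Theorem 2.1.5).

**Lemma 1.** *If $f$ is convex with $L$-Lipschitz gradient, then for all $x,y$*

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

## 2. PVD with a nearly optimal distribution of variables

We start by showing that $\theta(V)$ measures the quality of a distribution.

**Lemma 2.** *Let $f$ be convex with $L$-Lipschitz gradient, let (2) hold, and let $V\ne\Re^n$. Every sequence generated by Algorithm 1 satisfies*

$$f(x^{i+1})-f(\bar x)\le\Big(1-\frac{\beta\theta(V)}{17L}\Big)\big(f(x^i)-f(\bar x)\big)$$

*and converges to $\bar x$ R-linearly. For $f(x)=\frac12\langle Ax,x\rangle$, the algorithm can generate a sequence with $x^0\ne0$ and $f(x^{i+1})=(1-\beta\theta(V)/L)f(x^i)$ for all $i$.*

**Proof:** Write $\theta=\theta(V)$ and note that $\theta\le L$. Let $y$ minimize $f$ on $x^i+V$, so that $\nabla f(y)\perp V$. By Lemma 1,

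$$\|\nabla f(x^i)-\nabla f(y)\|^2\le2L\big(f(x^i)-f(y)\big)\le2L\delta^i.$$

Since also $\|\nabla f(x^i)\|^2\le2L\delta^i$, we get $\|\nabla f(y)\|^2\le8L\delta^i$. Convexity, (2) and (5) give

$$f(y)-f(\bar x)\le\|\nabla f(y)\|\,d(y-\bar x,V)\le\|\nabla f(y)\|\sqrt{2(f(y)-f(\bar x))/\theta}.$$

Thus $f(y)-f(\bar x)\le16L\delta^i/\theta$, and so $f(x^i)-f(\bar x)\le17L\delta^i/\theta$. The rate follows from (4), and convergence of the iterates from (2).

For the last assertion, take $e\ne0$ in the kernel of the singular matrix $A-\theta Q_V$. Then $Ae\perp V$ and $\|Ae\|^2=\theta\langle Ae,e\rangle$. At any nonzero multiple $x^i$ of $e$ we therefore have $\delta^i=\theta f(x^i)/L$. Moreover $e\in V+\Re Ae$, so every processor can reach all multiples of $e$. Hence the sequence $x^i=(1-\beta\theta/L)^{i/2}e$ is admissible. □

We next relate distributions to clustering. For a matrix $F$ with $n$ rows, let

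$$C_p(F):=\min_{\mathcal L}\sum_{i=1}^n d(F_i,\mathcal L)^2,$$

where $\mathcal L$ ranges over unions of $p$ lines through the origin. Let $\bar\theta_p$ be the largest number not exceeding $\lambda_{p+1}$ such that

$$\bar\theta_p\,C_p(F)\le\operatorname{tr}(F^\top AF)\quad\text{for all matrices }F\text{ with }n\text{ rows}. \tag{7}$$

In (7) the lines may depend on $F$, whereas in (5) one subspace has to serve all vectors. Part (b) below is the rank one case of a result in [8].

**Lemma 3.** *(a) $\lambda_1\le\theta_p\le\bar\theta_p\le\lambda_{p+1}$.*

*(b) For $F\neq0$ there are at most $p$ lines, each spanned by a row of $F$, whose union $\mathcal L$ satisfies $\sum_i d(F_i,\mathcal L)^2\le2C_p(F)$.*

**Proof:** Let $V\in\mathcal V_p$. Clearly $\theta(V)\ge\lambda_1$. The span of the first $p+1$ eigenvectors contains a nonzero vector orthogonal to $V$, so $\theta(V)\le\lambda_{p+1}$. The rows of $(I-Q_V)F$ lie on $p$ lines. Hence

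$$C_p(F)\le\|Q_VF\|_F^2\le\operatorname{tr}(F^\top AF)/\theta(V),$$

which proves (a).

For (b), assign each row to a nearest optimal line. Let $G\ne0$ be the matrix of rows assigned to one line, and put $m=\|G\|_F^2$. These rows contribute at least $m-\|G\|^2$ to $C_p(F)$. The average over $j$ of $\sum_i d(G_i,\Re G_j)^2$, with weights $\|G_j\|^2/m$, equals

$$m-\frac{\|GG^\top\|_F^2}{m}\le m-\frac{\|G\|^4}{m}\le2\big(m-\|G\|^2\big).$$

Some row of $G$ therefore spans a suitable replacement for that line. □

Let $B$ be the $n\times p$ matrix with columns $\lambda_j^{-1/2}e_j$, where $e_1,\dots,e_p$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$. Put $R(W):=B^\top Q_WB$. Since $A^{-1}\preceq BB^\top+\lambda_{p+1}^{-1}I$,

$$\frac1{\theta(W)}=\|Q_WA^{-1}Q_W\|\le\|R(W)\|+\frac1{\lambda_{p+1}}. \tag{8}$$

Clustering the rows of $B$ once would control only the trace of $R(W)$, which can be $p$ times its norm. We shall instead change one block at a time and rescale $B$ after each change, so as to emphasize the directions in which $R(W)$ is largest.

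For $u>\|R(W)\|$ and $\sigma>0$, define

$$F:=B\big(uI-R(W)\big)^{-1/2},\qquad \Psi_\sigma(W,u):=\sigma\log u-\log\det\big(I-R(W)/u\big). \tag{9}$$

Writing $R=R(W)$, we have $\|Q_WF\|_F^2=\operatorname{tr}R(uI-R)^{-1}$. Since $B^\top AB=I$, we also have $\operatorname{tr}(F^\top AF)=\operatorname{tr}(uI-R)^{-1}$. Consequently, by (7),

$$C_p(F)\le\frac{p+\|Q_WF\|_F^2}{u\,\bar\theta_p}. \tag{10}$$

Direct calculation gives

$$\Psi_\sigma(W,u)\ge\sigma\log u,\qquad \frac{\partial\Psi_\sigma}{\partial u}=\frac{\sigma-\|Q_WF\|_F^2}{u}. \tag{11}$$

For another subspace $W'$, set

$$\Gamma:=I+F^\top(Q_W-Q_{W'})F=(uI-R)^{-1/2}\big(uI-R(W')\big)(uI-R)^{-1/2}.$$

If $\Gamma$ is positive definite, then $u>\|R(W')\|$ and

$$\Psi_\sigma(W',u)=\Psi_\sigma(W,u)-\log\det\Gamma. \tag{12}$$

We use two ways of changing a distribution $W$. Let $v^1,\dots,v^m$ be an orthonormal basis of $W$ with disjoint supports, and let $a_i$ be the squared norm of the $i$-th row of $Q_WF$.

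A *splitting step* first selects an index $j$ and a set $S$. If some $a_j\ge1/2$, take $S=\{j\}$. Otherwise look for $j$ such that

$$S_j:=\{i\mid d(F_i,\Re F_j)^2\le a_i/8\}\quad\text{satisfies}\quad\sum_{i\in S_j}a_i\ge\tfrac12,$$

and let $S$ be an inclusion-minimal subset of $S_j$ with the same property. If there is no such $j$, the step *fails*. Otherwise, set the components in $S$ of all the $v^l$ to zero, and add the vector supported in $S$ with components $\langle F_i,F_j\rangle$. These vectors span a distribution $W'\in\mathcal V_{m+1}$.

**Lemma 4.** *After a successful splitting step, $\Gamma$ is positive definite and $\det\Gamma\ge21/16$. The step succeeds whenever $\|Q_WF\|_F^2=p$ and $C_p(F)\le p/32$.*

**Proof:** In both cases of the selection,

$$\sum_{i\in S}a_i\ge\tfrac12,\qquad \sum_{i\in S}d(F_i,\Re F_j)^2\le\tfrac18.$$

In the second case this holds because all $a_i<1/2$, so that minimality gives $\sum_{i\in S}a_i<1$.

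Let $X$ agree with $(I-Q_W)F$ in the rows outside $S$. For $i\in S$, let $X_i$ be the projection of $F_i$ onto $\Re F_j$. The columns of $X$ lie in $W'$, so

$$F^\top Q_{W'}F\preceq(F-X)^\top(F-X)=F^\top Q_WF-P+N.$$

Here $P$ and $N$ are the sums of the outer products of the old and the new residual rows in $S$. They are positive semidefinite, with $\operatorname{tr}P\ge1/2$ and $\operatorname{tr}N\le1/8$. Hence $\Gamma\succeq I-N+P$ is positive definite, and

$$\det\Gamma\ge\det(I-N)\det\big(I+(I-N)^{-1/2}P(I-N)^{-1/2}\big)\ge(1-\operatorname{tr}N)(1+\operatorname{tr}P)\ge\tfrac{21}{16}.$$

For the second assertion, Lemma 3(b) provides at most $p$ rows $F_j$ whose lines have a union $\mathcal L$ with $\sum_id(F_i,\mathcal L)^2\le p/16$. An index lying in none of the corresponding sets $S_j$ has $a_i<8d(F_i,\mathcal L)^2$. Such indices account for at most $p/2$ of the sum $\sum_ia_i=p$. Thus one of these sets $S_j$ accounts for at least $1/2$. □

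A *merging step* minimizes $\|F^\top z\|$ over unit vectors $z$ lying in the span of two of the $v^l$, and sets $W'=W\cap z^\perp$. This replaces two basis vectors by one combination of them, so $W'\in\mathcal V_{m-1}$.

**Lemma 5.** *If $m>p$, the merging step finds $z$ with*

$$\|F^\top z\|^2\le\frac{2\big(\|Q_WF\|_F+\sqrt{C_p(F)}\big)^2}{m-p}.$$

*If $\|F^\top z\|<1$, then $\Gamma$ is positive definite and $\det\Gamma=1-\|F^\top z\|^2$.*

**Proof:** Let $\mathcal L$ attain $C_p(F)$, and put $c_l=F^\top v^l$. For $i$ in the support of $v^l$, the $i$-th row of $(I-Q_W)F$ is $v^l_ic_l$. Therefore

$$|v^l_i|\,d(c_l,\mathcal L)=d(v^l_ic_l,\mathcal L)\le\sqrt{a_i}+d(F_i,\mathcal L).$$

Squaring and summing, we obtain

$$\sum_{l=1}^m d(c_l,\mathcal L)^2\le\Sigma:=\big(\|Q_WF\|_F+\sqrt{C_p(F)}\big)^2.$$

Each of the $p+1$ smallest terms of this sum is at most $\Sigma/(m-p)$. Two of the corresponding vectors, say $c_l$ and $c_{l'}$, have the same nearest line. Choose $\alpha^2+\alpha'^2=1$ so that $\alpha c_l+\alpha'c_{l'}$ is orthogonal to that line. For $z=\alpha v^l+\alpha'v^{l'}$ we then have

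$$\|F^\top z\|^2\le d(c_l,\mathcal L)^2+d(c_{l'},\mathcal L)^2\le\frac{2\Sigma}{m-p}.$$

The last assertion follows from $Q_{W'}=Q_W+zz^\top$. □

The following procedure combines the two steps. It does not need to know $\theta_p$.

**Algorithm 2.** *Set $W=\{0\}$. While $\|R(W)\|>1/\lambda_{p+1}$, choose the unique $u>\|R(W)\|$ for which the matrix $F$ in (9) satisfies $\|Q_WF\|_F^2=p$, and perform one of the following steps.*

**(•)** ***Splitting:*** *If $\dim W<15p$, attempt a splitting step. If it fails, stop. Otherwise replace $W$ by $W'$.*

**(•)** ***Merging:*** *If $\dim W=15p$, compute a merging step. If $\|F^\top z\|^2>1/5$, stop. Otherwise replace $W$ by $W'$.*

A step takes $O(n^2p)$ arithmetic operations, one $p\times p$ eigenvalue decomposition and the solution of one monotone scalar equation. We regard all of these as exact.

**Theorem 1.** *Let $A$ be symmetric positive definite and let $16p<n$.*

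*(a) Algorithm 2 stops after at most $1+41p\log(4\lambda_{p+1}/\lambda_1)$ steps with a distribution $W\in\mathcal V_{15p}$ such that*

$$\theta(W)\ge\bar\theta_p/65\ge\theta_p/65.$$

*(b) For any $\varepsilon\in(0,1]$, a further $O(p\log(2\lambda_{p+1}/\lambda_1))$ merging steps produce a distribution $W_\varepsilon$ of dimension at most $(1+\varepsilon)p$ with $\theta(W_\varepsilon)\ge c_1\varepsilon^{17}\theta_p$, where $c_1>0$ is an absolute constant.*

**Proof:** (a) By (11), the value of $u$ chosen in the algorithm minimizes $\Psi_p(W,\cdot)$. Denote the minimum by $\Psi(W)$. By (12) and Lemmas 4 and 5, a completed splitting step lowers $\Psi$ by at least $\log(21/16)$, and a completed merging step raises it by at most $\log(5/4)$.

There are never more merging steps than splitting steps. Hence $k$ completed steps lower $\Psi$ by at least $(k/2)\log(21/20)\ge k/41$. Initially, taking $u=2/\lambda_1$ shows that $\Psi\le p\log(4/\lambda_1)$. Whenever another step is attempted, (11) gives $\Psi\ge p\log(1/\lambda_{p+1})$. This proves the bound on the number of steps.

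Suppose that $u\ge64/\bar\theta_p$ at some step. Then $C_p(F)\le p/32$ by (10), so a splitting step succeeds. A merging step has

$$\|F^\top z\|^2\le\frac{2p\,(1+32^{-1/2})^2}{14p}<\frac15$$

and is accepted. Thus the algorithm can stop inside a step only if $\|R(W)\|<u<64/\bar\theta_p$. The only other way to stop is with $\|R(W)\|\le1/\lambda_{p+1}\le1/\bar\theta_p$. In either case $\|R(W)\|\le64/\bar\theta_p$, and (8) yields $1/\theta(W)\le65/\bar\theta_p$.

(b) Put $\sigma=\varepsilon p/16$. Suppose first that we have a number $u_0$ with

$$\frac{2048}{\varepsilon\bar\theta_p}\le u_0\le\frac{4096}{\varepsilon\bar\theta_p}. \tag{13}$$

Starting from the output of (a), perform merging steps as long as $m=\dim W>(1+\varepsilon)p$. In each of them, choose $u$ to minimize $\Psi_\sigma(W,u)$ subject to $u\ge u_0$ and $u>\|R(W)\|$.

By (11), this choice gives $\|Q_WF\|_F^2\le\sigma$. By (10) and (13), $C_p(F)\le\sigma$. Lemma 5 then gives $\|F^\top z\|^2\le8\sigma/(m-p)\le1/2$. Since $-\log(1-t)\le2t$ on $[0,1/2]$, each step raises the minimal value of $\Psi_\sigma$ by at most $16\sigma/(m-p)$. The integers $m-p$ are distinct and lie in $(\varepsilon p,14p]$, so the total rise is at most $16\sigma(1+\log(14/\varepsilon))$.

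At the start $\|R(W)\|/u_0\le\varepsilon/32$, so $\Psi_\sigma(W,u_0)\le\sigma\log u_0+\sigma$. By (11), the final distribution satisfies

$$\|R(W_\varepsilon)\|\le e^{17}(14/\varepsilon)^{16}u_0.$$

The assertion follows from (8) and (13).

Finally, $\lambda_1\le\bar\theta_p\le\lambda_{p+1}$. Hence one of the powers of two between $2048/(\varepsilon\lambda_{p+1})$ and $4096/(\varepsilon\lambda_1)$ satisfies (13). We try each of them and keep the result with the smallest $\|R\|$. □

*Remark.* By Lemma 2, Algorithm 1 with the distribution from part (a) has convergence ratio at most $1-\beta\theta_p/(1105L)$. No distribution with $p$ blocks guarantees a ratio below $1-\beta\theta_p/L$.

*Remark.* Large blocks can be avoided at little cost. Cutting a block into pieces enlarges $W$ and so cannot decrease $\theta(W)$. By adding at most $p$ blocks, we can ensure that no processor has more than $\lceil n/p\rceil$ primary variables.

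## 3. PVD with a growing number of processors

We now determine how $\theta_p$ depends on $p$. Theorem 1 is stated in terms of $\bar\theta_p$, so it is enough to establish (7) for one matrix $F$ at a time.

*Definition* [5]. A matrix $M$ has *factor width two* if it is a finite sum of matrices $gg^\top$ in which each vector $g$ has at most two nonzero components.

This class contains all symmetric diagonally dominant matrices with nonnegative diagonal, and their symmetric diagonal scalings. For example, a network objective $\sum\phi_{ij}(x_i-x_j)+\sum_i\phi_i(x_i)$ with strongly convex terms satisfies (2) with such a matrix.

**Lemma 6.** *Let $M\preceq A$ have factor width two, let $1\le k<n$, and let the $(k+1)$-st smallest eigenvalue $\lambda$ of $M$ be positive. Then for every matrix $F$ with $n$ rows,*

$$C_{1536k}(F)\le61440\,\frac{\log2k}{\lambda}\operatorname{tr}(F^\top AF).$$

**Proof:** Assume $F\ne0$, and put

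$$\ell:=\log2k,\qquad\gamma:=\frac{40\,\ell\,\operatorname{tr}(F^\top AF)}{k\lambda}.$$

We must show that $C_{1536k}(F)\le1536k\gamma$. This is clear if $\|F\|_F^2\le\gamma$, so assume the contrary.

For each nonzero row, let $w_i=\|F_i\|^2$ and $\xi_i=F_i/\|F_i\|$. For unit vectors define

$$s(\xi,\eta):=\sqrt{1-\langle\xi,\eta\rangle^2}=\|\xi\xi^\top-\eta\eta^\top\|_F/\sqrt2. \tag{14}$$

The function $s$ obeys the triangle inequality, and $s(\xi,\eta)\le\|\xi-\eta\|$. Also $d(F_i,\Re F_j)^2=w_is(\xi_i,\xi_j)^2$.

Let $w(\xi,t)$ be the sum of those $w_i$ for which $s(\xi,\xi_i)\le t$, and set

$$\rho(\xi):=\min\{t>0\mid t^2w(\xi,t)\ge\gamma\}.$$

Then $\rho$ is even and $\sqrt\gamma/\|F\|_F\le\rho\le1$. The triangle inequality gives $|\rho(\xi)-\rho(\eta)|\le s(\xi,\eta)$. Write $\rho_i=\rho(\xi_i)$ and $\Sigma=\sum_iw_i\rho_i^2$.

*Choice of lines.* Go through the nonzero rows in order of increasing $\rho_j$. Select $j$ unless some previously selected $j'$ has $s(\xi_j,\xi_{j'})\le2\rho_j$. The union $\mathcal L$ of the selected lines satisfies $\sum_id(F_i,\mathcal L)^2\le4\Sigma$.

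For selected $j$, the sets $\{i\mid s(\xi_i,\xi_j)\le\rho_j\}$ are disjoint. Every $i$ in such a set has $\rho_i>\rho_j/2$. Otherwise an index selected before $j$ would lie within $2\rho_i\le\rho_j$ of $\xi_i$, and hence within $2\rho_j$ of $\xi_j$. Each of these sets therefore contributes at least $\gamma/4$ to $\Sigma$, and at most $4\Sigma/\gamma$ lines are selected. It remains to prove that

$$\Sigma\le384\,k\gamma. \tag{15}$$

*A Lipschitz map.* For $t\in\{1,\frac12,\frac14,\dots\}$, let

$$h_t(r):=\max\{0,\ t/2-|r-t|\},$$

and let $n_t$ be the least odd integer not smaller than $8\ell/t^2$. For each $r\in(0,1]$, at most two of the numbers $h_t(r)$ are nonzero. One of them is at least $r/8$, as is seen by taking $t$ with $2t/3\le r\le4t/3$. Using tensor powers, define on the unit sphere

$$\varphi(\xi):=\bigoplus_t h_t(\rho(\xi))\,\xi^{\otimes n_t}.$$

This map is odd, and $\|\varphi\|\le1$. We have

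$$\|\xi^{\otimes n_t}-\eta^{\otimes n_t}\|^2=2-2\langle\xi,\eta\rangle^{n_t}\le n_t\|\xi-\eta\|^2,\qquad h_t^2\,n_t\le2\ell+\tfrac12.$$

At most four of the coefficients $h_t(\rho(\cdot))$ differ between $\xi$ and $\eta$, each by at most $\|\xi-\eta\|$. It follows that

$$\|\varphi(\xi)-\varphi(\eta)\|\le\big(2+\sqrt{4\ell+1}\big)\|\xi-\eta\|.$$

Put $\Phi(y):=\|y\|\varphi(y/\|y\|)$ and $\Phi(0):=0$. Let $\|y\|\ge\|z\|>0$, and let $\xi,\eta$ be the corresponding unit vectors. Both $\|y\|-\|z\|$ and $\|z\|\|\xi-\eta\|$ are at most $\|y-z\|$. Hence

$$\|\Phi(y)-\Phi(z)\|^2\le\big(3+\sqrt{4\ell+1}\big)^2\|y-z\|^2\le40\,\ell\,\|y-z\|^2,$$

and this also holds for $z=0$. Since $\Phi(\alpha y)=\alpha\Phi(y)$ for every real $\alpha$,

$$\|\alpha\Phi(F_i)+\alpha'\Phi(F_j)\|^2=\|\Phi(\alpha F_i)-\Phi(-\alpha'F_j)\|^2\le40\,\ell\,\|\alpha F_i+\alpha'F_j\|^2.$$

Let $K$ be the $n\times n$ Gram matrix of the vectors $\Phi(F_i)$. Summing the last inequality over the terms $gg^\top$ of $M$, we obtain

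$$\operatorname{tr}(MK)\le40\,\ell\operatorname{tr}(F^\top MF)\le\lambda k\gamma. \tag{16}$$

Moreover $\operatorname{tr}K\ge\Sigma/64$.

*The norm of $K$.* We have $K=\sum_tK^t$, where

$$K^t_{ij}=b^t_ib^t_j\langle\xi_i,\xi_j\rangle^{n_t},\qquad b^t_i:=\sqrt{w_i}\,h_t(\rho_i),$$

and the entries belonging to zero rows vanish. Fix $t$ and $x\in\Re^n$, and consider the terms of $\langle K^tx,x\rangle$.

If $s(\xi_i,\xi_j)>t/2$, then $|\langle\xi_i,\xi_j\rangle|^{n_t}\le e^{-n_tt^2/8}\le1/(2k)$. These pairs contribute at most

$$\frac1{2k}\Big(\sum_i|x_i|b^t_i\Big)^2\le\frac{\operatorname{tr}K^t}{2k}\|x\|^2.$$

For the remaining pairs with $b^t_ib^t_j>0$, we use $2|x_ix_j|b^t_ib^t_j\le x_i^2(b^t_j)^2+x_j^2(b^t_i)^2$. They contribute at most

$$\sum_{i:\,b^t_i>0}x_i^2\,(t/2)^2\,w(\xi_i,t/2)\le\gamma\sum_{i:\,b^t_i>0}x_i^2,$$

because $b^t_i>0$ implies $t/2<\rho_i$. Each $i$ has $b^t_i>0$ for at most two values of $t$. Summing over $t$ gives

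$$\|K\|\le2\gamma+\frac{\operatorname{tr}K}{2k}.$$

Finally, $M\succeq\lambda(I-\Pi)$, where $\Pi$ projects onto the first $k$ eigenvectors of $M$. Therefore

$$\operatorname{tr}(MK)\ge\lambda\big(\operatorname{tr}K-k\|K\|\big)\ge\lambda\big(\tfrac12\operatorname{tr}K-2k\gamma\big).$$

Together with (16), this yields $\operatorname{tr}K\le6k\gamma$, and (15) follows. □

Let $\lambda_j^\circ$ be the supremum of the $j$-th smallest eigenvalue of $M$ over all matrices $M\preceq A$ of factor width two. Then $\lambda_j^\circ\le\lambda_j$, with equality if $A$ itself has factor width two.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ such that, for every symmetric positive definite $A$ and every $1\le p<n$,*

$$\frac{c\,\lambda^\circ_{\lceil cp\rceil}}{\log2p}\le\theta_p\le\lambda^\circ_{p+1}.$$

*Whatever the value of $c$, the logarithm cannot be replaced by a function that is $o(\log p)$, even for diagonally dominant $A$.*

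**Proof:** Let $V$ attain $\theta_p$. For a unit vector $v$ we have

$$\|x\|^2-\langle v,x\rangle^2=\sum_{i<j}(v_ix_j-v_jx_i)^2.$$

Applying this identity on each block shows that $Q_V$ has factor width two. The matrix $M=\theta_pQ_V$ satisfies $M\preceq A$, and its $(k+1)$-st smallest eigenvalue is $\theta_p$ for $k=p$. This proves the upper bound.

For the lower bound, take $c=1/(65\cdot61440)$ and $k=\lfloor p/(16\cdot1536)\rfloor$, so that $\lceil cp\rceil\le k+1$. If $k=0$, it suffices to use $\theta_p\ge\lambda_1$. Otherwise put $p'=1536k$. Lemma 6 gives

$$\bar\theta_{p'}\ge\frac{\lambda^\circ_{k+1}}{61440\log2k}.$$

Since $16p'\le p<n$, Theorem 1(a) provides $W\in\mathcal V_p$ with $\theta(W)\ge\bar\theta_{p'}/65$, as required.

For the last assertion, let $A$ be the identity plus the Laplacian of the cube $\{-1,1\}^m$, with $n=2^m$. Its eigenvalues are $1+2j$, with multiplicities $\binom mj$. Let the rows of $F$ be the vertices of the cube. Then $\operatorname{tr}(F^\top AF)=3mn$.

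By Hoeffding's inequality, for a unit vector $\xi$ at most a fraction $2e^{-m/4}$ of the rows satisfy $\langle F_i,\xi\rangle^2\ge m/2$. Take $p=\lfloor e^{m/4}/4\rfloor$. At least half of the rows are then at squared distance $m/2$ or more from any $p$ lines. Thus $C_p(F)\ge mn/4$, and $\theta_p\le12$ by (7) and Lemma 3.

On the other hand, at most $(100e)^{m/100}\le e^{m/16}$ eigenvalues have $j\le m/100$. For any fixed $c\in(0,1)$ and large $m$, it follows that $\lambda_{\lceil cp\rceil}\ge m/50\ge(\log p)/13$. □

*Remark.* To obtain (6), apply Theorem 2 to $\Delta+\tau I$, where $\Delta$ is the Laplacian of the graph, and let $\tau\downarrow0$. The set of projectors $Q_V$ with $V\in\mathcal V_p$ is compact, so some $V\in\mathcal V_p$ satisfies

$$\frac{c\,\nu_{\lceil cp\rceil}}{\log 2p}\,Q_V\preceq\Delta.$$

If $\nu_{\lceil cp\rceil}=0$, then (6) is trivial. Otherwise $V$ contains the constant vector. Hence $V$ consists of the vectors that are constant on the sets of a partition, which is (6).

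*Remark.* For general matrices, $\lambda_j^\circ$ cannot be replaced by $\lambda_j$ in the lower bound. Let $U$ be spanned by $(1,\dots,1)$ and $(1,2,\dots,n)$, and let $A=Q_U+\tau I$. Then $\lambda_3\ge1$. No distribution other than $\Re^n$ contains $U$, so by compactness $\theta_p\to0$ as $\tau\downarrow0$, for every $p<n$.

## 4. PVD with redistribution of variables

Algorithm 2 needs eigenvectors, and is therefore suited to cases where one distribution will be used many times. In this section

$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle,$$

and the blocks are found during the minimization. As in adaptive multigrid [6], we watch how the method acts on random test vectors. As in [14], we group variables whose test values are nearly proportional.

Given a distribution $W$, let $G(y)$ be the minimizer of $f$ on $y-\nabla f(y)/L+W$. This point is feasible for every subproblem (3) with base point $y$. To compute it, each processor takes a gradient step in its own block, and one problem in $\dim W$ variables is solved.

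A *stage* of length $N$ from $x$ starts at the minimizer $y^{-1}=y^0$ of $f$ on $x+W$, and returns $y^N$, where

$$y^{j+1}=y^j+\frac{2j-1}{2j+3}(y^j-y^{j-1})+\frac{8j+4}{2j+3}\big(G(y^j)-y^j\big).$$

This is the Chebyshev iteration of the fourth kind [15].

**Lemma 7.** *We have $y^N-\bar x=E(x-\bar x)$, where the matrix $E$ does not depend on $b$ or $x$, and*

$$E^\top AE\preceq A,\qquad E^\top AE\preceq\frac{L}{(2N+1)^2}\,Q_W.$$

**Proof:** Let $H$ be the $A$-orthogonal projector with kernel $W$, and put $\hat A=AH=H^\top AH$. Then $0\preceq\hat A\preceq A$, and $\hat A$ vanishes on $W$. If $y-\bar x$ lies in the range of $H$, then $G(y)-y=-HA(y-\bar x)/L$.

The polynomials defined by

$$\phi_j(\sin^2\omega)=\frac{\sin((2j+1)\omega)}{(2j+1)\sin\omega}$$

satisfy $\phi_{-1}=\phi_0=1$ and

$$(2j+3)\phi_{j+1}(t)=(4j+2)(1-2t)\phi_j(t)-(2j-1)\phi_{j-1}(t).$$

Hence $E=\phi_N(HA/L)H=H\phi_N(\hat A/L)$, and $E^\top AE=\hat A\,\phi_N(\hat A/L)^2$. It remains to note that $|\phi_N(t)|\le1$ and $t\phi_N(t)^2\le(2N+1)^{-2}$ on $[0,1]$. □

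The blocks are chosen by the sampling rule of $k$-means++ [2], applied to lines.

**Algorithm A.** *Given a matrix $Z$, set $\mathcal L=\{0\}$. Repeat the following $2p$ times, stopping early if all rows lie in $\mathcal L$: draw $j$ with probability proportional to $d(Z_j,\mathcal L)^2$, and add the line $\Re Z_j$ to $\mathcal L$. Assign each index $i$ to a nearest selected line $\Re Z_{j(i)}$, and put $v_i=\langle Z_i,Z_{j(i)}\rangle/\|Z_{j(i)}\|^2$. Return the span $W\in\mathcal V_{2p}$ of the restrictions of $v$ to the resulting classes. If $Z=0$, return $\{0\}$.*

We use two known results.

(i) For finitely many points in a Euclidean space and $p\ge2$, choose $2p$ centers by $k$-means++ sampling. The expected sum of squared distances to the nearest center is at most 21 times the minimum attainable with $p$ centers ([23], Corollary 1). By repeating points and passing to the limit, the same holds for points with positive weights.

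(ii) For $m\le q$, the singular values of a $q\times m$ standard Gaussian matrix differ from $\sqrt q$ by at most $\sqrt m+\tau$, with probability at least $1-2e^{-\tau^2/2}$ ([7], Theorem II.13).

From now on, $q:=\lceil400\log2n\rceil$.

**Lemma 8.** *Let $2\le p<n$, let $F$ be a fixed $n\times n$ matrix, and let $\Omega$ be an $n\times q$ standard Gaussian matrix. With probability at least $3/4$ over $\Omega$, Algorithm A applied to $Z=F\Omega$ satisfies*

$$\mathbb E\big[\|Q_WF\|_F^2\ \big|\ \Omega\big]\le126\,C_p(F).$$

**Proof:** Apply (ii), with $\tau^2=4\log2n$, to the span of each pair of rows of $F$. With probability at least $3/4$,

$$\tfrac q2\|y\|^2\le\|\Omega^\top y\|^2\le\tfrac{3q}2\|y\|^2 \tag{17}$$

for all $y$ in all these spans. Fix such an $\Omega$, and assume $F\neq0$.

By Lemma 3(b) and (17), there are at most $p$ lines spanned by rows of $Z$ for which the sum of squared distances is at most $3qC_p(F)$. By (14), Algorithm A performs $k$-means++ sampling on the points $Z_iZ_i^\top/(\sqrt2\|Z_i\|^2)$, $Z_i\ne0$, with weights $\|Z_i\|^2$. Thus (i) gives

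$$\mathbb E\sum_i\|Z_i-v_iZ_{j(i)}\|^2\le63\,q\,C_p(F).$$

The matrix with rows $v_iF_{j(i)}$ has its columns in $W$. Using (17) again,

$$\|Q_WF\|_F^2\le\sum_i\|F_i-v_iF_{j(i)}\|^2\le\frac2q\sum_i\|Z_i-v_iZ_{j(i)}\|^2.$$

Taking expectations completes the proof. □

**Algorithm 3.** *Choose $x^0\in\Re^n$, positive integers $T$ and $N$, and independent $n\times q$ standard Gaussian matrices $Z^1,\dots,Z^T$. For $t=1,\dots,T$ do the following.*

**(•)** ***Redistribution:*** *Obtain $W$ by applying Algorithm A to the current matrix $Z^t$.*

**(•)** ***Parallelization and synchronization:*** *Obtain $x^t$ from $x^{t-1}$ by a stage of length $N$ with distribution $W$. Simultaneously, apply the same stage with $b=0$ to every column of $Z^{t+1},\dots,Z^T$.*

**Theorem 3.** *Let $f$ be quadratic with positive definite Hessian $A\preceq LI$, and let $2\le p<n$. If $(2N+1)^2\ge504L/\theta_p$, then Algorithm 3 satisfies*

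$$\mathbb E\,f(x^T)-f(\bar x)\le2^{-T}\,\frac{nL}2\,\|x^0-\bar x\|^2.$$

**Proof:** Let $E_t$ be the matrix of Lemma 7 for stage $t$. Put $F^{(0)}=I$, $F^{(t)}=E_tF^{(t-1)}$, and $\mathcal E_t=\|A^{1/2}F^{(t)}\|_F^2$.

When $Z^t$ is used, it equals $F^{(t-1)}\Omega$, where $\Omega$ is its initial value and is independent of $F^{(t-1)}$. Condition on the first $t-1$ stages. On the event of Lemma 8 we use the second inequality of Lemma 7, and off that event we use the first. By (7) and Lemma 3, the conditional expectation of $\mathcal E_t$ is at most

$$\frac{126L}{(2N+1)^2}\,C_p\big(F^{(t-1)}\big)+\frac14\mathcal E_{t-1}\le\frac12\mathcal E_{t-1}.$$

Hence $\mathbb E\,\mathcal E_T\le2^{-T}\operatorname{tr}A\le2^{-T}nL$. Since $x^T-\bar x=F^{(T)}(x^0-\bar x)$, we have $f(x^T)-f(\bar x)\le\frac12\mathcal E_T\|x^0-\bar x\|^2$, and the result follows. □

*Remark.* For $0<\eta<1$, an expected error of $\eta L\|x^0-\bar x\|^2$ is reached after $O(\sqrt{L/\theta_p}\,\log(n/\eta))$ iterations and $O(\log(n/\eta))$ redistributions. If $A$ has $\operatorname{nnz}(A)$ nonzero entries, the total work is

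$$O\big(qT^2N(\operatorname{nnz}(A)+p^2)+T(npq+p^3)\big).$$

If $\theta_p$ is unknown, one can run the algorithm with $N=1,2,4,\dots$ and keep the best point. Diagonally dominant linear systems already have nearly linear time solvers [22]; Theorem 3 requires no such structure.

## 5. Concluding remarks

For smooth convex problems satisfying (2), the blocks and fixed directions of Algorithm 1 can be chosen nearly optimally, if slightly more blocks are allowed. For diagonally dominant $A$, the resulting rate is governed by an eigenvalue whose index is proportional to the number of processors, with a logarithmic loss that is sharp.

Our comparisons concern the worst case under the descent condition (4). Solving the subproblems exactly may be faster on particular problems. We have not tried to optimize the constants or tested the methods numerically. We do not know whether a constant factor can be achieved efficiently with exactly $p$ blocks, or whether Theorem 1 extends to several fixed directions per block.

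## References

1. H. Al Daas, P. Jolivet, F. Nataf, and P.-H. Tournier, "A robust two-level Schwarz preconditioner for sparse matrices," arXiv:2401.03915, 2024.
2. D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," Proceedings of SODA, 2007.
3. M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, "Facility location in sublinear time," Proceedings of ICALP, 2005.
4. J. Batson, D.A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," SIAM Journal on Computing, vol. 41, pp. 1704–1721, 2012.
5. E.G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," Linear Algebra and Its Applications, vol. 405, pp. 239–248, 2005.
6. P. D'Ambra and P.S. Vassilevski, "Improving solve time of aggregation-based adaptive AMG," arXiv:1907.04417, 2019.
7. K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001.
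8. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," Theory of Computing, vol. 2, pp. 225–247, 2006.
9. R.D. Falgout, P.S. Vassilevski, and L.T. Zikatanov, "On two-grid convergence estimates," Numerical Linear Algebra with Applications, vol. 12, pp. 471–494, 2005.
10. M.C. Ferris and O.L. Mangasarian, "Parallel variable distribution," SIAM Journal on Optimization, vol. 4, pp. 815–832, 1994.
11. M.R. Korupolu, C.G. Plaxton, and R. Rajaraman, "Analysis of a local search heuristic for facility location problems," Journal of Algorithms, vol. 37, pp. 146–188, 2000.
12. T.C. Kwok, L.C. Lau, Y.T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," Proceedings of STOC, 2013.
13. J.R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," Journal of the ACM, vol. 61, no. 6, 2014.
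14. O.E. Livne and A. Brandt, "Lean algebraic multigrid (LAMG): Fast graph Laplacian linear solver," SIAM Journal on Scientific Computing, vol. 34, pp. B499–B522, 2012.
15. J. Lottes, "Optimal polynomial smoothers for multigrid V-cycles," Numerical Linear Algebra with Applications, vol. 30, 2023.
16. R.R. Mettu and C.G. Plaxton, "The online median problem," SIAM Journal on Computing, vol. 32, pp. 816–832, 2003.
17. A. Napov and Y. Notay, "An algebraic multigrid method with guaranteed convergence rate," SIAM Journal on Scientific Computing, vol. 34, pp. A1079–A1109, 2012.
18. Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer Academic Publishers: Boston, 2004.
19. S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," Proceedings of SODA, 2014.
20. A.K. Sinop, "How to round subspaces: A new spectral clustering algorithm," Proceedings of SODA, 2016.
21. M.V. Solodov, "New inexact parallel variable distribution algorithms," Computational Optimization and Applications, vol. 7, pp. 165–182, 1997.
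22. D.A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," SIAM Journal on Matrix Analysis and Applications, vol. 35, pp. 835–885, 2014.
23. D. Wei, "A constant-factor bi-criteria approximation guarantee for k-means++," Advances in Neural Information Processing Systems, vol. 29, 2016; arXiv:1605.04986.
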